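# DP-MUON REVISITED: A SHORT PROOF OF STATIONARITY VIA SERIES SQUARING AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the finite-horizon stationarity bounds for DP-Muon and its bias-corrected variant DP-MuonBC, with the original hypotheses and constants. The Newton–Schulz estimate follows from squaring a binomial series, with no differentiation, residual formula, or polar factor. One recursion handles clipping bias and momentum lag together. Conditional Jensen then transfers the resulting estimate to the pre-noise momentum, so a single argument covers both algorithms. We also recover the output-bias theorem with an explicit remainder, and the vanishing rate for DP-Muon without its trajectory-dependent factor.

## 1 INTRODUCTION

Differentially private training usually accesses data through clipped gradients with added Gaussian noise (Abadi et al., 2016). Muon (Jordan et al., 2024) updates a weight matrix by passing its momentum through a few Newton–Schulz steps. The manuscript of Anonymous (2026), called *the source* below, combines the two. Its main optimization result, Theorem 4.1, bounds the average nuclear norm of the gradient along DP-Muon. Its Theorem 4.2 gives the corresponding bound for DP-MuonBC, whose output bias is described by its Theorem 3.1.

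Analyses of this kind follow the normalized-momentum argument of Cutkosky & Mehta (2020). Kovalev (2025) treats general norms, and Gaponov et al. (2026) treat private gradients, both with exact orthogonalization. Inexact directions are modeled through an additive error by Shulgin et al. (2025), and through alignment with the momentum by Choudhury et al. (2026). The Newton–Schulz residual bound goes back to Kenney & Laub (1991) and enters the convergence theory of Muon in Kim & Oh (2026).

Apart from the source, the closest work is the preprint of the same title by Kim & Fan (2026). It proves a general bound in terms of the pre-noise momentum, similar to Proposition E.3 of the source, and treats the noisy momentum in a separate appendix.

**Our contributions.** We keep the Cutkosky–Mehta scheme of descent plus momentum tracking and remove several calculations built around it. First, we obtain both Newton–Schulz estimates from an inclusion between three sets of summation indices. Second, we derive both stationarity theorems from one inequality, using the fact that the pre-noise momentum is a conditional expectation of the noisy one. Third, we prove the output-bias theorem without computing derivatives of the normalization or expanding to sixth order. No lemma from the source or from the literature on Muon or matrix iterations is assumed.

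**Organization.** Section 2 fixes the algorithm. Sections 3 and 4 state the results, and the three theorems keep their numbers from the source. Section 5 compares the proofs. Appendix B contains the whole proof of the main theorem and can be read first. Appendices A, C and D treat output bias, DP-MuonBC, and vanishing rates.

## 2 DP-MUON

**Setting and sampling.** Fix records $z_1,\dots,z_N$, a loss $\ell(\theta;z)$, and a matrix block $W\in\mathbb R^{m\times n}$ of $\theta$. Put $r=\min\{m,n\}$ and $d=mn$. We use the Frobenius inner product and the inequalities
$$|\langle X,Y\rangle|\le\|X\|_*\|Y\|_{\rm op},\qquad \|X\|_*\le\sqrt r\,\|X\|_F .$$
Let $\mathcal F_t$ be the complete history through step $t$. Given $\mathcal F_{t-1}$, the inclusion indicators $I_{t,i}$ are independent Bernoulli$(\gamma)$ variables. Set $B=\gamma N$.

**Global clipping.** Let $\mathbf G_t^{(i)}=\nabla_\theta\ell(\theta_{t-1};z_i)$, with $W$-block $G_t^{(i)}$. For a threshold $C>0$, the clipped block is $\widehat G_t^{(i)}=G_t^{(i)}/\max\{1,\|\mathbf G_t^{(i)}\|_2/C\}$. Since $\|G_t^{(i)}\|_F\le\|\mathbf G_t^{(i)}\|_2$,
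$$\|\widehat G_t^{(i)}\|_F\le C,\qquad \|\widehat G_t^{(i)}-G_t^{(i)}\|_F\le\big(\|\mathbf G_t^{(i)}\|_2-C\big)_+ . \tag{1}$$

### 2.1 Algorithm

Fix $\eta,\sigma>0$ and $\beta\in[0,1)$, and put $\nu=\sigma C/B$. Starting from a fixed $W_0$ and $M_0=0$, iterate
$$\widetilde G_t=\frac1B\sum_{i=1}^N I_{t,i}\widehat G_t^{(i)}+Z_t,\qquad M_t=\beta M_{t-1}+\widetilde G_t,\qquad W_t=W_{t-1}-\eta O_t . \tag{2}$$
Here $Z_t\sim\mathcal N(0,\nu^2I_d)$ is independent of the history and the current lot.

DP-Muon takes $O_t=Q(M_t)$, where $Q$ is the following smooth Newton–Schulz map. Fix integers $\kappa,q\ge1$ and a regularizer $\gamma_{\rm ns}>0$. With $c_s=4^{-s}\binom{2s}{s}$, the polynomial $p_\kappa$ truncates a binomial series:
$$(1-z)^{-1/2}=\sum_{s\ge0}c_sz^s\quad(|z|<1),\qquad p_\kappa(1-z):=\sum_{s=0}^{\kappa}c_sz^s .$$
Then
$$Y_0(X)=\frac{X}{\sqrt{\gamma_{\rm ns}^2+\|X\|_F^2}},\qquad Y_{j+1}=p_\kappa(Y_jY_j^\top)Y_j,\qquad Q(X)=Y_q . \tag{3}$$
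The source transposes tall matrices before and after this iteration. That gives the same map, because $p_\kappa(YY^\top)Y=Yp_\kappa(Y^\top Y)$.

### 2.2 Privacy Guarantee

The iterates are functions of the noisy gradient transcript and of data-independent randomness. Any privacy certificate for the full transcript therefore passes to them by post-processing (Dwork & Roth, 2014). This is Theorem 2.1 of the source, and its proof needs no simplification.

## 3 DP-MUONBC: OUTPUT-LEVEL BIAS CORRECTION

**The corrected direction.** Fix $\lambda\ge0$ and $J\ge1$. DP-MuonBC draws fresh independent standard Gaussian matrices $U_{t,1},\dots,U_{t,J}$ and runs (2) with
$$O_t=O_t^\lambda:=Q(M_t)+\frac{\lambda}{2J}\sum_{j=1}^J\big[2Q(M_t)-Q(M_t+\nu U_{t,j})-Q(M_t-\nu U_{t,j})\big]. \tag{4}$$

**The pre-noise state.** Let $\mathcal G_t$ contain everything generated before $Z_t$ and the current probes are drawn. The pre-noise momentum $H_t:=M_t-Z_t$ is $\mathcal G_t$-measurable, so
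$$H_t=\mathbb E[M_t\mid\mathcal G_t]. \tag{5}$$

Write $P_\rho F(X)=\mathbb E F(X+\rho U)$ for a standard Gaussian matrix $U$, and let $\Delta$ be the entrywise Laplacian. Define
$$\mathsf M_{2k}:=\sup_X\|\Delta^kQ(X)\|_{\rm op},\qquad b_\lambda:=|1-\lambda|\frac{\nu^2\mathsf M_2}{2}+\lambda\frac{\nu^4\mathsf M_4}{4}.$$

**Theorem 3.1** (Conditional output bias)**.** *The map $Q$ and each of its derivatives are bounded. Along the adaptive trajectory,*
$$\mathbb E[O_t^\lambda\mid\mathcal G_t]=\big((1+\lambda)P_\nu-\lambda P_{\sqrt2\nu}\big)Q(H_t),\qquad \big\|\mathbb E[O_t^\lambda\mid\mathcal G_t]-Q(H_t)\big\|_{\rm op}\le b_\lambda . \tag{6}$$
*For $\lambda=1$,*
$$\Big\|\mathbb E[O_t^1\mid\mathcal G_t]-Q(H_t)+\frac{\nu^4}{4}\Delta^2Q(H_t)\Big\|_{\rm op}\le\frac{\nu^6\mathsf M_6}{8}. \tag{7}$$

The proof, in Appendix A, uses nothing about the trajectory except that the current noise and probes are fresh. It therefore allows any sampling rule, random gradient evaluations, and moving auxiliary parameters.

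## 4 STATIONARITY BOUNDS UNDER GLOBAL CLIPPING

As in the source, all parameters outside $W$ are now fixed, and the per-example losses are deterministic. Put
$$f(W)=\frac1N\sum_{i=1}^N\ell(W;z_i),\qquad g_t=\nabla f(W_{t-1})=\frac1N\sum_{i=1}^NG_t^{(i)},\qquad D_0=f(W_0)-\inf f .$$
Assume that $D_0<\infty$ and that $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

Fix a horizon $T\ge1$. We abbreviate
$$\overline{\mathbb E}\,y_t:=\frac1T\sum_{t=1}^T\mathbb E\,y_t,\qquad s_t:=\sum_{k=0}^{t-1}\beta^k .$$
The source's clipping, variance, and momentum constants are
$$\mathfrak B_T(C)=\sqrt r\,\sup_{t\le T}\mathbb E\Big[\frac1N\sum_{i=1}^N\big(\|\mathbf G_t^{(i)}\|_2-C\big)_+\Big],\qquad v_C^2=\frac{C^2}{B}+d\nu^2,$$
$$\Gamma_T(\beta)=\frac1T\sum_{t=1}^T\frac1{s_t}\Big(\sum_{k=0}^{t-1}\beta^{2k}\Big)^{1/2}.$$
They enter only through
$$R(K):=\mathfrak B_T(C)+\sqrt r\,v_C\Gamma_T(\beta)+\frac{L\eta K\beta}{1-\beta}.$$

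**DP-Muon.** For $X\ne0$, let $\delta(X)=1-x_{\min}^2$, where $x_{\min}$ is the least positive singular value of $Y_0(X)$. Put $\delta(0)=0$. This is the source's initial orthogonality residual. Its Newton–Schulz error parameters are
$$\varepsilon(X)=1-\sqrt{1-\delta(X)^{(\kappa+1)^q}},\qquad \varepsilon_q=\frac{\overline{\mathbb E}\big[\varepsilon(M_t)\|M_t/s_t\|_*\big]}{\overline{\mathbb E}\|M_t/s_t\|_*}, \tag{8}$$
with $0/0=0$. Since $0\le\varepsilon(X)<1$ everywhere, $0\le\varepsilon_q<1$. Set $\chi_q=(1-\varepsilon_q)^{-1}$.

**Theorem 4.1** (Finite-horizon stationarity of DP-Muon)**.** *DP-Muon satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le\chi_q\left[\frac{D_0}{\eta T}+\frac{L\eta}{2}+(2-\varepsilon_q)\left(\mathfrak B_T(C)+\sqrt r\,v_C\Gamma_T(\beta)+\frac{L\eta\beta}{1-\beta}\right)\right].$$

**DP-MuonBC.** Define $\varepsilon_q^{\rm bc}$ by (8) with $H_t$ in place of $M_t$, and put
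$$\mathcal H_2=\sup_X\sup_{\|U\|_F=\|V\|_F=1}\|D^2Q(X)[U,V]\|_F,\qquad K_\lambda=1+\lambda\min\Big\{2,\ \frac{\mathcal H_2\nu^2}{2}\sqrt{d^2+\frac{2d}{J}}\Big\}.$$

**Theorem 4.2** (Finite-horizon stationarity of DP-MuonBC)**.** *Whenever $b_\lambda<1-\varepsilon_q^{\rm bc}$, DP-MuonBC satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\le\frac{1}{1-\varepsilon_q^{\rm bc}-b_\lambda}\left[\frac{D_0}{\eta T}+\frac{L\eta K_\lambda^2}{2}+(2-\varepsilon_q^{\rm bc})R(K_\lambda)\right].$$

**Vanishing stationarity.** Suppose that a single $\tau>0$ satisfies
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\exp\big(\|\mathbf G_t^{(i)}\|_2^2/\tau^2\big)\Big]\le e$$
at every step of every run. For $T\ge2$, choose
$$\eta=\eta_0T^{-3/4},\qquad \beta=1-T^{-1/2},\qquad C=\tau\sqrt{2\log T},$$
and keep all other parameters fixed, including $\sigma$ and $q$.

**Corollary 4.3** (Vanishing stationarity)**.** *DP-Muon satisfies $\overline{\mathbb E}\|g_t\|_*=O(T^{-1/4}\sqrt{\log T})$. So does DP-MuonBC, provided $1-\varepsilon_q^{\rm bc}-b_\lambda$ is bounded below by a positive constant.*

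This is the source's Corollary 4.4 with the factor $\chi_q$, which may depend on $T$, removed from the DP-Muon rate. As there, the noise multiplier is fixed, so the total privacy budget grows with $T$.

## 5 COMPARISON WITH EARLIER PROOFS

**What is removed.** Table 1 lists the changes. The first two rows concern Theorem 4.1, and the remaining rows concern bias correction.

| Step | In the source | Here |
|---|---|---|
| Newton–Schulz accuracy | A coefficient recurrence, a residual formula checked by differentiation, and a passage through the polar factor (Appendix C.3, Lemma C.4) | The term-by-term comparison (10) |
| Momentum lag | Comparison of all pairs of iterates, then a double sum for their weighted age (Lemma C.5) | Consecutive iterates only, in (13) |
| Pre-noise momentum | A second tracking lemma and a second pass through alignment and descent (Appendices D.2–D.3) | Conditional Jensen, using (5) |
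| Bounded derivatives | A degree count for derivatives of the normalization (Lemma B.2) | Homogeneity |
| Output bias | A sixth-order Gaussian Taylor expansion and a separate heat-equation argument (Appendices B.3–B.5, D.1) | The heat-equation argument alone |

Table 1: Steps of the source's proofs and their replacements.

The route of Kim & Oh (2026) to the first row uses monotonicity of $u\,p_\kappa(u)^2$ and three lemmas on the orthogonality residual. The comparison (10) makes these unnecessary as well.

**What is retained.** The clipping bound, martingale variance calculation, descent inequality, probe-moment estimate, and integrated heat equation all appear in the source. Recursion (13) is the Cutkosky–Mehta error recursion, adapted to the normalization $s_t$. Working directly with alignment follows Choudhury et al. (2026) and the source's Appendix E. We have not seen the squaring, conditioning, and homogeneity shortcuts in earlier analyses of Muon, although each is elementary and may be known in other settings.

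## 6 CONCLUSION AND FUTURE DIRECTIONS

The DP-Muon bound follows from one comparison of series, one linear recursion, and the descent inequality. Conditioning extends the same argument to DP-MuonBC. We have not revisited the source's algebraic comparison of the two certificates or its analysis with auxiliary Adam updates. It remains to be seen whether the sharper clipping analysis of Gaponov et al. (2026) admits an equally short treatment with finitely many Newton–Schulz steps.

### AI use statement

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## A Proof of Theorem 3.1

*Proof.* Regard $Q$ as a function of the pair $(X,\gamma_{\rm ns})$. By (3), it is smooth away from $(0,0)$ and homogeneous of degree zero. Its derivatives of order $k\ge0$ are therefore homogeneous of degree $-k$, and they are bounded on the unit sphere. A slice with fixed $\gamma_{\rm ns}>0$ stays away from the origin, so they are bounded on that slice.

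Averaging (4) first over the probes and then over $Z_t$ gives
$$\mathbb E[O_t^\lambda\mid\mathcal G_t]=\big((1+\lambda)P_\nu-\lambda P_\nu^2\big)Q(H_t).$$
Independent Gaussian variances add, so $P_\nu^2=P_{\sqrt2\nu}$. This proves the identity in (6).

Put $h=\nu^2/2$ and $\|F\|_\infty=\sup_X\|F(X)\|_{\rm op}$. For bounded smooth $F$ with bounded derivatives, the heat equation reads
$$\partial_uP_{\nu\sqrt u}F=hP_{\nu\sqrt u}\Delta F.$$
Hence $P_\nu-I=hS\Delta$, where $S=\int_0^1P_{\nu\sqrt u}\,du$. The operator $S$ averages translations, so it commutes with $\Delta$ and does not increase $\|\cdot\|_\infty$. Substituting,
$$(1+\lambda)P_\nu-\lambda P_\nu^2=I+(1-\lambda)hS\Delta-\lambda h^2S^2\Delta^2 . \tag{9}$$
Applying (9) to $Q$ gives the bound in (6).

The heat equation also gives $\|(P_{\nu\sqrt u}-I)F\|_\infty\le uh\|\Delta F\|_\infty$. Therefore
$$\|(S^2-I)F\|_\infty\le2\|(S-I)F\|_\infty\le h\|\Delta F\|_\infty .$$
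Taking $F=\Delta^2Q$ and using (9) with $\lambda=1$ proves (7). □

## B Proof of the Stationarity Bound for DP-Muon

### B.1 Finite-step Newton–Schulz quality

**Lemma B.1** (Size and alignment)**.** *For every $X$,*
$$\|Q(X)\|_{\rm op}\le1,\qquad \langle X,Q(X)\rangle\ge(1-\varepsilon(X))\|X\|_* .$$

*Proof.* Let $0<x\le1$, and put $z=1-x^2$ and $\varphi(x)=x\,p_\kappa(x^2)>0$. The square of $\sum_sc_sz^s$ is the geometric series, so $\sum_{i+j=k}c_ic_j=1$ for every $k$. All terms are nonnegative, and the triangle $\{i+j\le\kappa\}$ lies in the square $\{i,j\le\kappa\}$, which lies in the full quadrant. Hence
$$\frac{1-z^{\kappa+1}}{1-z}\ \le\ \sum_{0\le i,j\le\kappa}c_ic_jz^{i+j}=p_\kappa(x^2)^2\ \le\ \frac1{1-z}. \tag{10}$$
Multiplying by $x^2=1-z$ gives $0\le1-\varphi(x)^2\le(1-x^2)^{\kappa+1}$. Thus $\varphi$ maps $(0,1]$ into itself, and its $q$-fold iterate satisfies
$$0\le1-\varphi^{\circ q}(x)^2\le(1-x^2)^{(\kappa+1)^q}.$$

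The lemma is trivial for $X=0$. Otherwise, take a compact singular value decomposition $Y_0(X)=\sum_ix_iu_iv_i^\top$. By (3),
$$Q(X)=\sum_i\varphi^{\circ q}(x_i)\,u_iv_i^\top,$$
and every coefficient lies in $[1-\varepsilon(X),1]$. Since $X$ is a positive multiple of $Y_0(X)$, both claims follow. □

### B.2 One inequality for both algorithms

**Proposition B.2** (Common stationarity inequality)**.** *Consider either algorithm, and let $K\ge0$ satisfy $\mathbb E\|O_t\|_{\rm op}^2\le K^2$ for all $t$. Let $(A_t)$ be either $(M_t)$ or $(H_t)$, and let $a\ge0$ satisfy*
$$\overline{\mathbb E}\langle A_t/s_t,Q(A_t)\rangle\ge a\,\overline{\mathbb E}\|A_t/s_t\|_* . \tag{11}$$
*Then*
$$a\,\overline{\mathbb E}\|g_t\|_*\le\frac{D_0}{\eta T}+\frac{L\eta K^2}{2}+(1+a)R(K)+\overline{\mathbb E}\langle g_t,Q(A_t)-O_t\rangle . \tag{12}$$

*Proof.* Put $s_0=0$, $g_0=g_1$, and $E_t=M_t-s_tg_t$. Then $E_0=0$. Since $s_t=1+\beta s_{t-1}$,
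$$E_t=\beta E_{t-1}+\xi_t+\pi_t, \tag{13}$$
where
$$\xi_t=\frac1B\sum_i(I_{t,i}-\gamma)\widehat G_t^{(i)}+Z_t,\qquad \pi_t=\frac1N\sum_i\big(\widehat G_t^{(i)}-G_t^{(i)}\big)+\beta s_{t-1}(g_{t-1}-g_t).$$

Given $\mathcal F_{t-1}$, the summands of $\xi_t$ are independent and centered. The $\xi_t$ are therefore orthogonal in $L^2$, and (1) gives
$$\mathbb E\|\xi_t\|_F^2\le\frac{N\gamma C^2}{B^2}+d\nu^2=v_C^2 .$$
By (1), smoothness, and $s_{t-1}\le1/(1-\beta)$,
$$\mathbb E\|\pi_t\|_*\le\mathfrak B_T(C)+\frac{L\eta K\beta}{1-\beta}.$$

Now $E_t=\sum_{j=1}^t\beta^{t-j}(\pi_j+\xi_j)$. Apply the triangle inequality to the $\pi_j$. For the sum of the $\xi_j$, use orthogonality and $\mathbb E\|\cdot\|_*\le(r\,\mathbb E\|\cdot\|_F^2)^{1/2}$. This yields
$$\mathbb E\|E_t\|_*\le s_t\Big(\mathfrak B_T(C)+\frac{L\eta K\beta}{1-\beta}\Big)+\sqrt r\,v_C\Big(\sum_{k=0}^{t-1}\beta^{2k}\Big)^{1/2}.$$
By (5), $H_t-s_tg_t=\mathbb E[E_t\mid\mathcal G_t]$, which obeys the same bound by conditional Jensen. For either choice of $A_t$, dividing by $s_t$ and averaging gives
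$$\overline{\mathbb E}\|A_t/s_t-g_t\|_*\le R(K). \tag{14}$$

Since $\|Q(A_t)\|_{\rm op}\le1$, the function $X\mapsto a\|X\|_*-\langle X,Q(A_t)\rangle$ is $(1+a)$-Lipschitz in the nuclear norm. By (11), its average at $X=A_t/s_t$ is at most zero. Evaluating it at $X=g_t$ and using (14),
$$a\,\overline{\mathbb E}\|g_t\|_*\le\overline{\mathbb E}\langle g_t,Q(A_t)\rangle+(1+a)R(K).$$

Finally, integrating $\nabla f$ along one step gives $f(W_t)\le f(W_{t-1})-\eta\langle g_t,O_t\rangle+\frac12L\eta^2\|O_t\|_{\rm op}^2$. Telescoping,
$$\overline{\mathbb E}\langle g_t,O_t\rangle\le\frac{D_0}{\eta T}+\frac{L\eta K^2}{2}.$$
Adding the last two displays proves (12). □

### B.3 Proof of the finite-horizon theorem

*Proof of Theorem 4.1.* By Lemma B.1 and (8), Proposition B.2 applies with $A_t=M_t$, $K=1$, and $a=1-\varepsilon_q$. The last term of (12) vanishes because $O_t=Q(M_t)$. Divide by $a$. □

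## C Proof of the Stationarity Bound for DP-MuonBC

*Proof of Theorem 4.2.* Each bracket in (4) has operator norm at most $4$, by Lemma B.1. As a second difference of $Q$, it also has norm at most $\mathcal H_2\nu^2\|U_{t,j}\|_F^2$. Therefore
$$\|O_t^\lambda\|_{\rm op}\le1+\lambda\min\Big\{2,\ \frac{\mathcal H_2\nu^2}{2}\cdot\frac{V_t}{J}\Big\},\qquad V_t:=\sum_{j=1}^J\|U_{t,j}\|_F^2 .$$
The variable $V_t$ is chi-square with $dJ$ degrees of freedom, so $\mathbb E(V_t/J)^2=d^2+2d/J$. The triangle inequality in $L^2$ gives $\mathbb E\|O_t^\lambda\|_{\rm op}^2\le K_\lambda^2$.

By Lemma B.1, Proposition B.2 now applies with $A_t=H_t$, $K=K_\lambda$, and $a=1-\varepsilon_q^{\rm bc}$. Since $g_t$ is $\mathcal G_t$-measurable, (6) bounds the last term of (12) by $b_\lambda\overline{\mathbb E}\|g_t\|_*$. Move this term to the left and divide by $a-b_\lambda>0$. □

## D Proof of the Vanishing Rates

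*Proof of Corollary 4.3.* From $1=(1-\beta)s_t+\beta^t$ and $t\beta^t\le s_t$, we get $1/s_t\le1-\beta+1/t$. Since also $\sum_{k<t}\beta^{2k}\le s_t$,
$$\Gamma_T(\beta)\le\frac1T\sum_{t=1}^Ts_t^{-1/2}\le\sqrt{1-\beta}+\frac2{\sqrt T}=O(T^{-1/4}).$$
For $x\ge C$,
$$x-C\le\frac{x^2-C^2}{2C}\le\frac{\tau^2}{2C}\,e^{(x^2-C^2)/\tau^2},$$
so the tail hypothesis gives $\mathfrak B_T(C)=O(T^{-2})$. Moreover, $v_C=O(\sqrt{\log T})$, and both $D_0/(\eta T)$ and $\eta/(1-\beta)$ are $O(T^{-1/4})$. Because $K_\lambda\le1+2\lambda$, Theorem 4.2 gives the DP-MuonBC rate.

For DP-Muon, it suffices by Proposition B.2 to verify (11) for $A_t=M_t$ with some $a\le1$ that stays bounded away from zero. Choudhury et al. (2026) obtain $a=r^{-1/2}$ for the unregularized map. Here the privacy noise compensates for the regularizer.

Since $p_\kappa\ge1$ on $[0,1]$, we have $\varphi^{\circ q}(x)\ge x$, and hence
$$\langle X,Q(X)\rangle\ge\frac{\|X\|_F^2}{\gamma_{\rm ns}+\|X\|_F}.$$
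The noise $Z_t$ is symmetric and independent of $H_t$, so
$$\mu_t:=\mathbb E\|M_t\|_F=\tfrac12\mathbb E\big[\|H_t+Z_t\|_F+\|H_t-Z_t\|_F\big]\ge\mathbb E\|Z_t\|_F\ge\nu/2 .$$
The function $u\mapsto u^2/(\gamma_{\rm ns}+u)$ is convex on $[0,\infty)$. Jensen's inequality therefore gives
$$\mathbb E\langle M_t,Q(M_t)\rangle\ge\frac{\mu_t^2}{\gamma_{\rm ns}+\mu_t}\ge a\,\mathbb E\|M_t\|_*,\qquad a:=\frac{\nu}{\sqrt r\,(\nu+2\gamma_{\rm ns})}.$$
Dividing by $s_t$ and averaging proves (11). Under the schedule, $\nu=\sigma C/B$ increases with $T$, so $a$ is bounded below by its positive value at $T=2$. □
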